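# Minimax Rates for Switchback Experiments on Networks with Interacting States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the global average treatment effect (GATE) for $N$ units over $T$ rounds when each unit's hidden state responds to its neighbors' states as well as their treatments. The dynamics may be heterogeneous and non-stationary, subject to a Dobrushin condition with mixing time $\tau$. Without interaction between states, clustered switchback designs achieve a mean squared error (MSE) of $\tilde O(\tau/NT)$ on bounded-degree graphs. We show that with interaction, the relevant quantity is
$$\min_{\ell}\Big\{e^{-2\ell/\tau}+\frac{\text{volume of a space-time cone of depth }\ell}{NT}\Big\}.$$
For $T\ge\tau\log(NT)+2$, this expression, evaluated with the smallest ball sizes, is a lower bound up to a constant on every graph, for all adaptive designs and all estimators. For fixed $\tau$, a non-adaptive design attains it up to logarithmic factors on bounded-degree graphs whose ball sizes follow a common log-concave profile. For fixed $\tau$ and $b\ge2$, the worst-case minimax MSE over graphs of maximum degree at most $b+1$ is $\Theta\big((NT)^{-2/(2+\tau\log b)}\big)$, with no logarithmic gap, provided also that $T\le N^{2/(\tau\log b)}$. The design forms random space-time clusters, and the estimator extrapolates outcomes in the random seeds that generate them.

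**Keywords:** Switchback Experiments, Network Interference, Interacting Markov Chains, Minimax Rates

## 1 Introduction

Interference often travels through the state of a system. A promotion in one district changes the backlog of orders there, which changes the backlog next door, and so on. A message changes one user's activity, which changes the activity of her friends. A treatment can then affect distant units after a delay.

Platforms address interference with *clustered switchback* experiments, which randomize over regions and time blocks together. Jia, Kallus and Yu [1] analyzed these designs when each unit has a hidden, rapidly mixing Markov chain driven by the treatments in its neighborhood. Their MSE bound is the product of a spatial rate and a temporal rate, and equals $\tilde O(\tau/NT)$ on bounded-degree graphs.

In their model, the chains of different units are independent given the treatments, so no effect travels more than one edge. They leave jointly evolving states as an open direction. They also ask how much can be gained by randomizing over space and time together. We answer this question for locally interacting states.

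### 1.1 Our Contributions

Let $n=NT$, and suppose that balls of radius $k$ contain about $V(k)$ units. The treatments from the last $\ell$ rounds that can affect an outcome form a cone of about $V(1)+\dots+V(\ell)$ unit-round pairs. Define
$$\Psi(V)=\min_{\ell\in\{0,1,2,\dots\}}\Big\{e^{-2\ell/\tau}+\frac{V(1)+\dots+V(\ell)}{n}\Big\}.\tag{1}$$
All our lower bounds assume the horizon condition
$$T\ge\tau\log n+2.\tag{2}$$

1. **A lower bound on every graph.** No adaptive design and estimator can improve on $\Psi$, computed from the smallest balls, by more than an absolute constant (Theorem 1).

2. **A matching design.** For fixed degree and $\tau$, we attain $\Psi(V)$ up to logarithms whenever $V$ is a log-concave upper bound on the ball sizes (Theorem 2). Under exponential growth at rate $b$, we attain $n^{-2/(2+\tau\log b)}$ without logarithms (Theorem 3).

3. **When the product rate survives.** For fixed $\tau$ and graphs whose balls of equal radius have comparable sizes, the minimax MSE is $n^{-1+o(1)}$ if and only if balls of radius $\log n$ have size $n^{o(1)}$ (Corollary 1). This remains true for arbitrarily weak interaction of fixed strength.

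The main difficulty in the upper bound is that two cones of depth $\ell$ can overlap when their tips are $2\ell$ apart. Guarantees based on conflicts between fully exposed cones, such as that of the conflict graph design [2], therefore involve $V(2\ell)$ rather than $V(\ell)$. For $V(k)=b^k$ they give the exponent $1/(1+\tau\log b)$. At $\tau\log b=2$, for example, this is $n^{-1/3}$, whereas we obtain $n^{-1/2}$. Our design lets cones contaminate one another, and the estimator removes the contamination by extrapolation.

| Graph | Conditions besides (2) | Minimax MSE |
|---|---|---|
| Ball sizes $\asymp V(k)$, $V$ log-concave | fixed degree and $\tau$ | $\tilde\Theta(\Psi(V))$ (Theorem 2) |
| Worst case of degree at most $b+1$ | fixed $b\ge2$ and $\tau$; $T\le N^{2/(\tau\log b)}$ | $\Theta(n^{-2/(2+\tau\log b)})$ (Theorem 3) |
| $d$-dimensional grid | $\tau\ge1$; $L=\tau\log n$; $L^{d+1}\le\sqrt n$ | $\Theta\big(\frac LT\min\{1,\frac{L^d}N\}\big)$ (Corollary 2) |
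| Connected, small diameter | $\tau\ge1$; $L=\tau\log(T/\tau)\ge\max\{\tau,8\,\mathrm{diam}\}$ | $\Theta(L/T)$ (Corollary 3) |

**Table 1: Minimax rates with interacting states.** The noise level is fixed. Without interaction, the MSE is $\tilde O(\tau/n)$ in every row when the degree is bounded [1].

### 1.2 Related Work

**Switchback experiments.** Bojinov et al. [3] study carryover of bounded length, and Hu and Wager [4] study a single geometrically mixing chain. Designs for joint spatial and temporal interference appear in [1, 5, 6]. We keep the hidden states and arbitrary non-stationarity of [1, 4].

**Interacting dynamics.** Li and Wager [7] consider observed binary states with anonymous, time-homogeneous interactions under Bernoulli randomization. Their contraction condition is a special case of ours. Paschalidis et al. [8] use a Dobrushin condition in a parametric model with binary outcomes. Exponential decay of influence is also a standard tool for networked Markov decision processes [9]. Our concern is the optimal choice of design and estimator in a nonparametric model.

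**Minimax theory under interference.** For static neighborhood interference, Kandiros et al. [10] bound the minimax risk through the conflict graph; see also [11]. Their upper and lower bounds for the GATE can differ polynomially in the degree. For polynomially decaying spillovers in Euclidean space, Leung [12] optimizes cluster sizes, and Faridani and Niehaus [13] find the optimal rate among linear estimators. The latter also mention ongoing work on exponentially growing neighborhoods. Our lower bound shares their idea of letting a few focal treatments drive many outcomes. Here the effect must be carried by a random cascade, whose correlations a nonlinear estimator could detect. We hide it among an unknown number of decoy cascades.

**Random clustering and extrapolation.** Our clustering rule is a space-time relative of the random partitions in [14, 15] and of the 1-hop-max design [16]. Polynomial extrapolation in a treatment probability is used in staggered rollouts under low-order outcome models [17]. We extrapolate in the clustering seed, using a standard Legendre kernel [18], and derive the required smoothness from mixing alone. That derivation is in the spirit of classical analyticity results for weakly interacting systems [19].

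## 2 Model Setup and Experimental Design

Let $G$ be a known graph on a set $U$ of $N$ units. Write $\mathcal N(i)$ for $i$ together with its neighbors, and let $D=\max_i|\mathcal N(i)|$. Let $V_-(k)$ and $V_+(k)$ be the smallest and largest sizes of a ball of radius $k$.

A *cell* is a pair $x=(i,t)\in U\times[T]$, and there are $n=NT\ge3$ cells. Each cell has a treatment $W_x\in\{0,1\}$, an outcome $Y_x$, and an unobserved state $S_x$ in a finite set of arbitrary size. The states in round $0$ are fixed and unknown. Logarithms are natural.

### 2.1 Interacting Markovian Dynamics

**Assumption 1 (Local Transitions).** Given the past and the treatments of round $t$, the states $S_{it}$ are independent across $i$, with laws $P_{it}(\cdot\mid S_{\mathcal N(i),t-1},W_{\mathcal N(i),t})$.

**Assumption 2 (Outcomes).** We have $Y_{it}=\mu_{it}(S_{it},W_{\mathcal N(i),t})+\epsilon_{it}$, where $\mu_{it}$ takes values in $[0,1]$. Given the past and the states and treatments of round $t$, the $\epsilon_{it}$ are uncorrelated, with mean zero and variance at most $\sigma^2$.

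In both assumptions the past includes the experimenter's randomization. We abbreviate the realized value of the outcome function by $\mu_x$.

**Assumption 3 (Rapid Mixing).** Let $\rho=e^{-1/\tau}$. There are unknown $c_{ijt}\ge0$ with $\sum_{j\in\mathcal N(i)}c_{ijt}\le\rho$ such that, for all $i,t,s,s',w$,
$$d_{\rm TV}\big(P_{it}(\cdot\mid s,w),P_{it}(\cdot\mid s',w)\big)\le\sum_{j\in\mathcal N(i)}c_{ijt}\mathbf 1\{s_j\ne s'_j\}.$$

This is Dobrushin's condition [20]. The mixing assumption of [1] is the case $c_{ijt}=0$ for $j\neq i$. The dependence on $i$, $t$ and the neighborhood treatments is unrestricted.

### 2.2 GATE Estimand and Minimax Risk

Let $f_x(w)$ be the mean of $Y_x$ under the fixed schedule $w\in\{0,1\}^{U\times[T]}$. The GATE is
$$\Delta=\frac1n\sum_x\big(f_x(\mathbf 1)-f_x(\mathbf 0)\big).$$

**Definition 1 (Minimax Risk).** Let $R^*=\inf\sup\mathbb E(\widehat\Delta-\Delta)^2$. The supremum is over models satisfying Assumptions 1–3. The infimum is over all estimators and randomized designs, including designs that choose each round's treatments from earlier outcomes. Both may depend on $G,T,\tau,\sigma$.

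### 2.3 Cone Switchback Design

For $x=(i,t)$ and $y=(j,s)$, define the *lag* $k(x,y)=t-s+1$ and the *cone*
$$K_\ell(x)=\{y:\ 1\le k(x,y)\le\ell,\ \ \mathrm{dist}(i,j)\le k(x,y)\}.$$

**Definition 2 (Cone Switchback Design).** Fix a depth $\ell\ge1$ and a nondecreasing $\phi:[\ell]\to(0,1]$ with $\phi(\ell)=1$. Every cell $v$ independently draws a seed $Z_v\sim\mathrm{Unif}(0,1)$ and an arm $A_v\sim\mathrm{Ber}(1/2)$. Set $W_y=A_v$, where $v$ minimizes
$$Z_v\,\phi(k(v,y))\qquad\text{over all }v\text{ with }y\in K_\ell(v).$$

Each cell thus competes for the cells in its cone, with a stronger claim on recent ones. A cell with seed zero would win its entire cone.

### 2.4 Seed Extrapolation Estimator

Fix a nondecreasing function $V\ge V_+$ and an integer $q\ge1$. Set
$$H=\sum_{m=1}^\ell\frac{V(m)}{\phi(m)},\qquad\beta=\frac{(1-\rho)^2}{16D^2},\qquad p=\frac{\beta}{4H}.$$
With $L_r$ the Legendre polynomials, let $\kappa(u)=\sum_{r=0}^{q-1}(-1)^r(2r+1)L_r(2u-1)$. By orthogonality, $\int_0^1\kappa^2=q^2$, and $\int_0^1\kappa Q=Q(0)$ for every polynomial $Q$ of degree less than $q$.

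**Definition 3 (Seed Extrapolation Estimator).**
$$\widehat\Delta=\frac2n\sum_x(2A_x-1)\,\omega_xY_x,\qquad\omega_x=\frac{\kappa(Z_x/p)}{p}\mathbf 1\{Z_x\le p\}.$$

The estimator uses cells with small seeds and extrapolates their outcomes to seed zero. It needs no exposure probabilities. Its weights are independent and satisfy
$$\mathbb E|\omega_x|\le q,\qquad\mathbb E\omega_x^2=q^2/p.\tag{3}$$

## 3 Main Results

**Theorem 1 (MSE Lower Bound).** There is an absolute constant $c>0$ such that, under (2), every graph satisfies $R^*\ge c\,\Psi(V_-)$. This holds even with three states and $\sigma=0$.

Call $V$ *log-concave* if $V(k+1)/V(k)$ is nonincreasing in $k\ge1$. Examples are $k^d$, $\exp(\sqrt k)$ and $b^k$, their constant multiples, and their minima with $N$.

**Theorem 2 (MSE Upper Bound).** Let $V\ge V_+$ be nondecreasing and log-concave. Then
$$R^*\le C(\log n)^5\,\Psi(V),$$
where $C$ depends only on $D,\tau,\sigma$. The bound is attained by a non-adaptive design and a linear estimator. If also $V_-\ge c_0V$ and (2) holds, then $R^*\ge c\,c_0\Psi(V)$.

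**Theorem 3 (Exact Rate Under Exponential Growth).** Let $b>1$ and $\alpha=2/(2+\tau\log b)$.

(a) If $V_+(k)\le C_0b^k$ for all $k\ge1$, then a cone switchback design with seed extrapolation has MSE at most $Cn^{-\alpha}$, where $C$ depends only on $b,C_0,\tau,\sigma$.

(b) Assume (2). Suppose that $V_-(k)\ge c_0\min\{b^k,N\}$ for all $k\ge1$, or that $b$ is an integer and $G$ is the balanced $b$-ary tree on $N$ vertices. Then $R^*\ge c'\min\{n^{-\alpha},1/T\}$, where $c'>0$ depends at most on $c_0$.

In particular, fix an integer $b\ge2$ and $\tau,\sigma$. If $\tau\log n+2\le T\le N^{2/(\tau\log b)}$, the largest value of $R^*$ over $N$-vertex graphs of maximum degree at most $b+1$ is $\Theta(n^{-\alpha})$.

The theorems follow from three propositions, proved in Appendices A–C. Let $F_x$ be the value of $f_x$ at the schedule that equals $W$ on $K_\ell(x)$ and $A_x$ elsewhere. Define
$$\widetilde\Delta=\frac2n\sum_x(2A_x-1)\omega_xF_x.$$

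**Proposition 1 (Bias).** We always have $|\mathbb E\widetilde\Delta-\Delta|\le2q\,2^{-q}$. If $\phi(k)=\lambda^{k-\ell}$ and $\lambda^q\rho>1$, then also $|\mathbb E\widetilde\Delta-\Delta|\le C\rho^\ell$, where $C$ depends only on $D,\tau,\lambda,q$.

**Proposition 2 (Variance and Truncation).** Let
$$\Sigma_1=\sum_{m=1}^\ell\sqrt{\frac{V(m)}{\phi(m)H}},\qquad\Sigma_2=\sum_{k=1}^\ell\rho^k\sqrt{\frac{\phi(k)V_+(k+\ell)}n}.$$
Then $1\le\Sigma_1\le\sqrt\ell$, and for a constant $C$ depending only on $D,\tau,\sigma$,
$$\|\widehat\Delta-\mathbb E\widetilde\Delta\|_2\le Cq\Big[\rho^\ell+\Sigma_1\big(\sqrt{H/n}+\Sigma_2\big)\Big].$$

**Proposition 3 (Covering Bound).** Suppose that a set of at most $m$ cells meets $K_\ell(x)$ for at least $0.3n$ cells $x$. Then $R^*\ge c\min\{\rho^{2(\ell-1)},1/m\}$ for an absolute $c>0$, even with three states and $\sigma=0$.

**Proof of Theorem 1.** Put $\Lambda(\ell)=\sum_{k=1}^\ell V_-(k)$. Let $\ell\ge1$ be the smallest integer with $\rho^{2\ell}\le\Lambda(\ell)/n$. Then $\ell\le\lceil\frac\tau2\log n\rceil\le T/2$, and hence $\Lambda(\ell)\le n$.

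At least half the cells have $t\ge\ell$, and their cones contain at least $\Lambda(\ell)$ cells. Sample $m=\lceil n/\Lambda(\ell)\rceil\le2n/\Lambda(\ell)$ cells independently and uniformly. Each such cone is hit with probability at least $1-1/e$, so some sample hits $0.3n$ cones. Proposition 3 gives
$$R^*\ge\tfrac c2\min\{\rho^{2(\ell-1)},\Lambda(\ell)/n\}.$$
Evaluating (1) at $\ell-1$ and at $\ell$ shows that both entries of this minimum are at least $\Psi(V_-)/2$. ∎

**Proof of Theorem 2.** Let $\ell$ minimize (1) over $0\le\ell\le\lceil\frac\tau2\log n\rceil$. This restriction costs at most a factor of two. If $\ell=0$, use the estimator $0$.

Otherwise take $\phi(k)=V(k)/V(\ell)$ and $q=\lceil\log_2n\rceil$, so that $H=\ell V(\ell)$. Log-concavity leaves two cases.

- If $V(\ell+1)/V(\ell)\le\rho^{-2}$, then $\rho^{2k}V_+(k+\ell)\le V(\ell)$. Hence $\Sigma_2\le\ell\sqrt{V(\ell)/n}$.
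- Otherwise all earlier ratios exceed $\rho^{-2}$, so $\phi(k)\le\rho^{2(\ell-k)}$. Since $V_+\le n$, we get $\Sigma_2\le\ell\rho^\ell$.

Propositions 1 and 2 bound the MSE by $Cq^2\ell^3\big(\rho^{2\ell}+V(\ell)/n\big)$, which proves the upper bound. The last claim follows from Theorem 1. ∎

**Proof of Theorem 3.** Let $\ell_0=\log n/(\log b+2/\tau)$ and $\ell=\lceil\ell_0\rceil$. Then $\rho^{2\ell_0}=b^{\ell_0}/n=n^{-\alpha}$.

(a) Note that $D\le C_0b$. Fix $\lambda\in(1,b)$, choosing $\lambda>\rho^{-2}$ if $b\rho^2>1$. Fix $q$ with $\lambda^q\rho>1$, and take $V(k)=C_0b^k$ and $\phi(k)=\lambda^{k-\ell}$. Summing geometric series gives $H\asymp b^\ell$ and $\Sigma_1=O(1)$.

If $b\rho^2\le1$, then $\Sigma_2\le\sqrt{C_0b^\ell/n}\sum_{k\le\ell}\lambda^{(k-\ell)/2}$. If $b\rho^2>1$, then $\Sigma_2\le\rho^\ell\sum_{k\le\ell}(\lambda\rho^2)^{(k-\ell)/2}$. In both cases Propositions 1 and 2 give an MSE of $O(\rho^{2\ell}+b^\ell/n)=O(n^{-\alpha})$.

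(b) In the first case, the first term of (1) is at least $n^{-\alpha}$ at depths up to $\ell_0$. At larger depths the second term is at least $c_0\min\{n^{-\alpha},1/T\}$. Apply Theorem 1.

The balanced tree has vertices $0,\dots,N-1$, and the parent of $i\ge1$ is $\lfloor(i-1)/b\rfloor$. Every vertex is within distance $\ell$ of a vertex with label at most $N/b^\ell$. Over all rounds, these vertices give at most $n^\alpha+T$ cells, and they meet every cone with $t\ge\ell$. Since $\ell\le T/2$, Proposition 3 applies.

Finally, maximum degree at most $b+1$ implies $V_+(k)\le3b^k$ for $b\ge2$. Also, $n^{-\alpha}\le1/T$ exactly when $T\le N^{2/(\tau\log b)}$. ∎

### 3.1 Comparison with the Product Rate

When balls grow slowly, the difference between radii $\ell$ and $4\ell$ is harmless. A Horvitz–Thompson construction in the style of [2] then suffices, and it has absolute constants. We prove the following in Appendix D.

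**Proposition 4 (Isolated Cones).** For every graph and $\ell\ge1$, a non-adaptive design achieves MSE at most $C\big[\rho^{2\ell}+(1+\sigma^2)\ell V_+(4\ell)/n\big]$, with $C$ absolute.

**Corollary 1 (Growth Dichotomy).** Fix $\tau,\sigma$. Consider a sequence of experiments with $n\to\infty$ that satisfy (2) and $V_+(k)\le n^{o(1)}V_-(k)$ uniformly in $k$. Then
$$R^*=n^{-1+o(1)}\quad\Longleftrightarrow\quad V_+(\lceil\log n\rceil)=n^{o(1)}.$$

*Proof.* Since $V_+(jk)\le V_+(k)^j$, the condition on the right is unchanged when $\log n$ is multiplied by a positive constant. If it holds, use Proposition 4 with $\ell=\lceil\tau\log n\rceil$, together with $R^*\ge c/n$ from Theorem 1. Conversely, Theorem 1 gives $R^*\ge c\min\{n^{-1/2},V_-(\lceil\frac\tau4\log n\rceil)/n\}$. ∎

**Remark 1 (Weak Interaction).** Suppose we also require $\sum_{j\ne i}c_{ijt}\le\gamma$ for a fixed $\gamma\in(0,\rho]$. This smaller class contains every model satisfying Assumption 3 with $\gamma$ in place of $\rho$. Corollary 1 therefore holds for it as well, however small $\gamma$ is.

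### 3.2 Comparison with Pure Switchbacks

**Corollary 2 (Grids).** Let $G$ be a $d$-dimensional cubic grid, $\tau\ge1$ and $L=\tau\log n$. If (2) holds and $L^{d+1}\le\sqrt n$, then
$$R^*\asymp\frac LT\min\Big\{1,\frac{L^d}N\Big\},$$
with constants depending only on $d,\sigma$.

*Proof.* Here $V_\pm(k)\asymp\min\{k^d,N\}$. For the upper bound, use Proposition 4 with $\ell=\lceil L\rceil$. In (1), a depth $\ell\le L/4$ gives $\rho^{2\ell}\ge n^{-1/2}\ge L^{d+1}/n$. A larger depth gives a cone volume of order at least $L\min\{L^d,N\}$. ∎

**Corollary 3 (Small Diameter).** Let $G$ be connected, $\tau\ge1$ and $L=\tau\log(T/\tau)$. If (2) holds and $L\ge\max\{\tau,8\,\mathrm{diam}(G)\}$, then $R^*\asymp L/T$, with constants depending only on $\sigma$. A pure switchback attains this rate.

*Proof.* A model on $G$ is also a model on the complete graph. There, the design of Proposition 4 treats all units alike in each round, and $\ell=\lceil L\rceil$ gives the upper bound. In (1), a depth $\ell\le L/4$ gives $\rho^{2\ell}\ge\sqrt{\tau/T}\ge L/T$. A larger depth gives a volume of at least $N(\ell-\mathrm{diam}(G))\ge NL/8$. ∎

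Under these conditions, spatial randomization improves the rate on a grid exactly when the grid is much wider than $\tau\log n$. On a network of small diameter, it improves the worst-case MSE by at most a constant factor.

**Remark 2 (Scope).** Theorems 1 and 2 need not match when ball sizes vary widely across units or have no log-concave profile. The constants in Theorems 2 and 3(a) are large when $D$ or $\tau$ is large. The tuning above is chosen to prove rates, and we have not optimized it for finite samples.

## A Bias Analysis

We first bound the influence of a single state or treatment. Let $\mathbf C_t=(c_{ijt})_{i,j}$, with zeros for $j\notin\mathcal N(i)$. For $x=(i,t)$ and $y=(j,s)$, put
$$\Gamma(x,y)=(\mathbf C_t\cdots\mathbf C_{s+1})_{ij}.$$
The product is the identity if $s=t$, and we set $\Gamma(x,y)=0$ if $s>t$. Let $I(x,y)$ be the largest change in $f_x$ caused by flipping $w_y$.

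**Lemma 1 (First-order Influence).**

(a) Under a fixed schedule and for $s\le t$, changing $S_y$ changes $\mathbb E[\mu_x\mid S_{\cdot s}]$ by at most $\Gamma(x,y)$. At lag $k$, the values $\Gamma(x,y)$ sum over $y$ to at most $\rho^{k-1}$ and vanish unless $\mathrm{dist}(i,j)<k$.

(b) If $w$ and $w'$ agree on $K_\ell(x)$, then $\big|\mathbb E_w[\mu_x\mid S_{\cdot,(t-\ell)_+}]-f_x(w')\big|\le\rho^\ell$. In particular, $|f_x(w)-f_x(w')|\le\rho^\ell$.

(c) For every $k\ge1$, $\sum_{y:k(x,y)=k}I(x,y)\le D\rho^{k-1}$.

*Proof.* Run two copies of the system under the same schedule, coupling each unit's transition maximally and independently. By Assumption 3, the vectors of disagreement probabilities satisfy $e_r\le\mathbf C_re_{r-1}$. This gives (a).

For (b), the conditional mean depends on the schedule only through $K_\ell(x)$. If $t\le\ell$, it equals $f_x(w')$. Otherwise $f_x(w')$ is an average of its values, and by (a) these values differ by at most $\rho^\ell$.

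For (c), the case $k=1$ involves at most $D$ cells. For $k\ge2$, flipping $w_{js}$ alters only the round-$s$ kernels of units in $\mathcal N(j)$. Hence $I(x,y)\le\sum_{j'\in\mathcal N(j)}\Gamma(x,(j',s))$. Sum over $j$. ∎

Extrapolation requires control of interactions of all orders. Let $F$ be a function of finitely many finite-valued variables. Its values are either real numbers or measures on a finite set, with measures normed by half the $\ell_1$ norm.

For a nonempty set $J$ of variables, choose two values for each variable in $J$ and one value for each other variable. The alternating sum of $F$ over the resulting $2^{|J|}$ points is a *mixed difference*. Let $\delta_J(F)$ be its largest possible norm, and define
$$\Phi_F(z)=\sum_{J\ne\emptyset}\delta_J(F)\prod_{j\in J}z_j.$$
Write $\preceq$ for coefficientwise inequality between power series. For each $j\in J$ we have $\delta_J\le2^{|J|-1}\delta_{\{j\}}$. Therefore
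$$\Phi_F(z)\preceq\Big(\sum_j\delta_{\{j\}}(F)z_j\Big)\exp\Big(2\sum_jz_j\Big),\tag{4}$$
where the sums run over the variables on which $F$ depends.

**Lemma 2 (Composition).** Let $F(\xi)=\int f\,d\bigotimes_{e\in\mathcal E}Q_e(\xi)$, where $f$ is real-valued and each $Q_e(\xi)$ is a probability measure. Then
$$\delta_J(F)\le\sum_{\iota:J\to\mathcal E}\delta_{\iota(J)}(f)\prod_{e\in\iota(J)}\delta_{\iota^{-1}(e)}(Q_e).\tag{5}$$
Consequently, $\Phi_F\preceq\Phi_f\big((\Phi_{Q_e})_{e\in\mathcal E}\big)$.

*Proof.* Order $\mathcal E$. If $\xi$ and $\xi'$ differ in one variable, then
$$\bigotimes_eQ_e(\xi')-\bigotimes_eQ_e(\xi)=\sum_e\ \bigotimes_{e'<e}Q_{e'}(\xi')\otimes\big(Q_e(\xi')-Q_e(\xi)\big)\otimes\bigotimes_{e'>e}Q_{e'}(\xi).$$
Each summand is again a tensor product of measure-valued functions of the remaining variables. Applying the identity once for each variable in $J$ gives one term for each map $\iota$.

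In that term, the factors outside $\iota(J)$ are probability measures. The factor at $e\in\iota(J)$ is a mixed difference of $Q_e$ in $\iota^{-1}(e)$. It has mass zero, so it equals its norm times a difference of two probability measures. After these norms are factored out, the integral of $f$ is an average of mixed differences of $f$ in $\iota(J)$. This proves (5).

The second claim follows because $(J,\iota)$ is determined by the set $\iota(J)$ and the nonempty sets $\iota^{-1}(e)$. ∎

**Lemma 3 (Higher-order Influence).** For every cell $x$, with $B$ ranging over nonempty sets of cells of positive lag:

(a) $\sum_B\delta_B(f_x)\beta^{|B|}\le1$.

(b) For every $\lambda>1$ there is $C=C(D,\tau,\lambda)$ such that, for all $k\ge1$,
$$\sum_{B\text{ with largest lag }k}\delta_B(f_x)\prod_{y\in B}\beta\lambda^{k(x,y)-k}\le C\rho^k.$$

*Proof.* Give each treatment at lag $j$ the weight $\beta_j$, and put
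$$h_r(\zeta,u)=(r\zeta+Du)e^{2D(\zeta+u)}.$$
Suppose the input states have weight $\zeta$. By (4) and Assumption 3, a transition kernel at lag $j$ satisfies $\Phi\preceq h_\rho(\zeta,\beta_j)$. Likewise, the outcome function satisfies $\Phi\preceq h_1(\zeta,\beta_1)$.

Starting from the outcome function, integrate out one round of states at a time. Each step has the form of Lemma 2, with the treatments passed on by identity kernels. Since the initial states are fixed,
$$\Phi_{f_x}\preceq h_1(\zeta_1,\beta_1),\qquad\text{where }\zeta_j=h_\rho(\zeta_{j+1},\beta_j),\quad\zeta_{t+1}=0.\tag{6}$$

(a) Put $g=1-\rho$ and $\bar\zeta=g/(8D)$. Then $\beta\le\bar\zeta$ and $D\beta=g\bar\zeta/2$, so
$$h_\rho(\bar\zeta,\beta)\le(1-g/2)e^{g/2}\bar\zeta\le\bar\zeta.$$
Hence all $\zeta_j\le\bar\zeta$ whenever all $\beta_j\le\beta$. Finally, $h_1(\bar\zeta,\beta)\le\frac32\bar\zeta e^{1/2}\le1$.

(b) Set $\beta_j=\beta\lambda^{j-k}$ for $j<k$, $\beta_k=\beta s$, and $\beta_j=0$ for $j>k$. The sum in (b) is at most the derivative of $\Phi_{f_x}$ in $s$ at $s=1$. Since (6) holds coefficientwise, we may differentiate it. By the chain rule, the derivative is at most
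$$C\prod_{j<k}\partial_\zeta h_\rho(\zeta_{j+1},\beta_j)\le C\rho^{k-1}\exp\Big(C\sum_j(\zeta_j+\beta_j)\Big).$$
Here $\sum_j\beta_j\le\beta\lambda/(\lambda-1)$. Also, $\zeta_j\le\rho e^{g/2}\zeta_{j+1}+2D\beta_j$ and $\rho e^{g/2}<1$. Thus $\sum_j\zeta_j$ is bounded independently of $k$. ∎

We now transfer this control from the treatments to the seed.

**Lemma 4 (Expansion in the Seed).** For $a\in\{0,1\}$ and $0<u\le1/H$,
$$\mathbb E[F_x\mid Z_x=u,A_x=a]=f_x(\mathbf a)+\sum_{r\ge1}\gamma_ru^r,$$
where the sum is finite and
$$\sum_{r\ge1}|\gamma_r|u^r\preceq\sum_{\emptyset\ne B\subseteq K_\ell(x)}\delta_B(f_x)\prod_{y\in B}\frac{e^{2uH\phi(k(x,y))}-1}2.\tag{7}$$

*Proof.* For $v\ne x$ and $y\in K_\ell(x)$, put $\vartheta_{vy}=\phi(k(x,y))/\phi(k(v,y))$ if $y\in K_\ell(v)$, and $\vartheta_{vy}=0$ otherwise. Then $v$ beats $x$ at $y$ exactly when $Z_v/u<\vartheta_{vy}$. At most $V(m)$ cones contain $y$ at lag $m$, so
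$$\sum_v\vartheta_{vy}\le H\phi(k(x,y))\le H.\tag{8}$$

Give $v$ the mark $\xi_v=(Z_v/u,A_v)$ if $Z_v/u\le H$, and the empty mark otherwise. The treatments on $K_\ell(x)$ are functions of the marks that do not involve $u$. They all equal $a$ when every mark is empty.

The marks are independent. Let $\nu$ be Lebesgue measure on $[0,H]$ times a fair coin. For any bounded function $\chi$ of one mark,
$$\mathbb E\chi(\xi_v)=\chi(\emptyset)+u\int\big(\chi(\xi)-\chi(\emptyset)\big)\,\nu(d\xi).$$
Applying this to every mark gives the expansion, with
$$\gamma_r=\sum_{|J|=r}\int\partial_JF_x\,d\nu^{\otimes J}.$$
Here $\partial_JF_x$ is the mixed difference between $\xi_v$ and $\emptyset$ for $v\in J$, with all other marks empty.

Fix $J$ and the marks $\xi_v=(z_v,a_v)$ for $v\in J$. Apply (5) to the binary variables recording which of these marks are present, taking $Q_y$ to be the point mass at $W_y$. The treatment $W_y$ does not depend on the variable $v$ unless $z_v<\vartheta_{vy}$. Hence
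$$|\partial_JF_x|\le\sum_{\iota:J\to K_\ell(x)}\delta_{\iota(J)}(f_x)\,2^{|J|-|\iota(J)|}\prod_{v\in J}\mathbf 1\{z_v<\vartheta_{v,\iota(v)}\}.$$
Integrate, multiply by $u^{|J|}$, and sum over $J$. Dropping the requirement that the sets $\iota^{-1}(y)$ be disjoint gives the coefficientwise bound
$$\sum_B\delta_B(f_x)\prod_{y\in B}\frac12\Big(\prod_v(1+2u\vartheta_{vy})-1\Big).$$
Now (8) yields (7). ∎

**Proof of Proposition 1.** We have
$$\mathbb E[2(2A_x-1)\omega_xF_x]=\sum_{a\in\{0,1\}}(2a-1)\int_0^1\kappa(u)\,\mathbb E[F_x\mid Z_x=pu,A_x=a]\,du.$$
The kernel keeps the constant term in Lemma 4 and removes the terms of degrees $1,\dots,q-1$. Since $\int_0^1|\kappa|\le q$, the bias is at most $2q\eta$, where $\eta$ is the maximum over $x,a$ of $\sum_{r\ge q}|\gamma_r|p^r$.

We use $(e^z-1)/2\le z$ for $z\in[0,1]$. At $u=2p$, each factor in (7) is at most $\beta$. Lemma 3(a) gives $\sum_r|\gamma_r|(2p)^r\le1$, so $\eta\le2^{-q}$.

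Now let $\phi(k)=\lambda^{k-\ell}$. Let $G_k(u)$ be the part of the right side of (7) in which $B$ has largest lag $k$. At $u_k=2p/\phi(k)$, Lemma 3(b) gives $G_k(u_k)\le C\rho^k$. The terms of $G_k(p)$ of degree at least $q$ therefore sum to at most $C(p/u_k)^q\rho^k$. Thus
$$\eta\le C\rho^\ell\sum_{k\le\ell}(\lambda^q\rho)^{k-\ell}=O(\rho^\ell).\qquad∎$$

## B Variance Analysis

**Lemma 5 (Weighted Column Sums).** Let $M$ be a nonnegative $n\times n$ matrix with entries at most $M_\infty$, row sums at most $M_1$, and at most $L$ nonzero entries per column. Then
$$\sum_y\mathbb E\Big(\sum_x|\omega_x|M_{xy}\Big)^2\le q^2(L+1/p)\,nM_1M_\infty.$$

*Proof.* By independence and (3), column $y$ contributes at most $q^2(\sum_xM_{xy})^2+(q^2/p)\sum_xM_{xy}^2$. Apply Cauchy–Schwarz to the first term, and use $\sum_{x,y}M_{xy}^2\le nM_1M_\infty$. ∎

**Proof of Proposition 2.** The squares of the terms of $\Sigma_1$ sum to one, which gives $1\le\Sigma_1\le\sqrt\ell$. Below we use $1/p=4H/\beta$ and the decomposition
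$$Y_x=F_x+\big(f_x(W)-F_x\big)+\big(\mu_x-f_x(W)\big)+\epsilon_x.$$
We bound the $L^2$ contribution of each term to $\widehat\Delta-\mathbb E\widetilde\Delta$.

**Part I: Truncation and outcome noise.** Lemma 1(b) gives $|f_x(W)-F_x|\le\rho^\ell$. By (3), this term contributes at most $2q\rho^\ell\sqrt{1+1/(pn)}$. By Assumption 2, the noise contributes at most $2q\sigma/\sqrt{pn}$.

**Part II: Randomness of the states.** Condition on all seeds and arms. Reveal the states one at a time in chronological order, and consider the Doob martingale of $\sum_x(2A_x-1)\omega_x\mu_x$.

States in the same round are conditionally independent. By Lemma 1(a), the increment at $y$ is therefore at most $\sum_x|\omega_x|\Gamma(x,y)$ in absolute value. The contribution of $\mu_x-f_x(W)$ is at most
$$\frac2n\Big[\sum_y\mathbb E\Big(\sum_x|\omega_x|\Gamma(x,y)\Big)^2\Big]^{1/2}.$$
Split $\Gamma$ by lag. Its lag-$k$ part has entries and row sums at most $\rho^{k-1}$, and at most $V_+(k)$ nonzero entries per column. Minkowski's inequality and Lemma 5 give the bound
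$$\frac{2q}{\sqrt n}\sum_{k\ge1}\rho^{k-1}\sqrt{V_+(k)+1/p}\le Cq\big(\sqrt{H/n}+\rho^\ell\big).$$
The last step uses $V_+(k)\le H$ for $k\le\ell$ and $V_+(k)\le n$ for $k>\ell$.

**Part III: Randomness of the design.** For a cell $v$, define $\widetilde\Delta_v$ by deleting the summand of $v$ and recomputing every other $F_x$ with $v$ removed from the competition. This is well defined because $x$ still competes throughout $K_\ell(x)$.

The variable $\widetilde\Delta_v$ does not depend on $(Z_v,A_v)$. The Efron–Stein inequality [21, Theorem 3.1] therefore gives
$$\mathrm{Var}(\widetilde\Delta)\le\sum_v\mathbb E(\widetilde\Delta-\widetilde\Delta_v)^2.$$

Suppose $x\ne v$ and $\omega_x\ne0$. Removing $v$ can change the treatment of $y\in K_\ell(x)$ only if $v$ won $y$. In that case $Z_v\phi(k(v,y))\le p\,\phi(k(x,y))$.

For $x\neq v$, let $M^{km}_{xv}$ be the sum of $I(x,y)$ over $y\in K_\ell(x)\cap K_\ell(v)$ with $k(x,y)=k$ and $k(v,y)=m$. Set $M^{km}_{vv}=0$. Then
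$$|\widetilde\Delta-\widetilde\Delta_v|\le\frac2n\Big[|\omega_v|+\sum_{k,m\le\ell}\mathbf 1\Big\{Z_v\le\frac{p\,\phi(k)}{\phi(m)}\Big\}\sum_x|\omega_x|M^{km}_{xv}\Big].$$

By Lemma 1(c), the entries of $M^{km}$ are at most $D\rho^{k-1}$, and its row sums are at most $D\rho^{k-1}V(m)$. The nonzero entries in column $v$ belong to cells in a single round, within distance $k+m$ of $v$. There are at most $V_+(k+\ell)$ of them.

The indicator is independent of the sum it multiplies. Minkowski's inequality and Lemma 5 now give
$$\sqrt{\mathrm{Var}(\widetilde\Delta)}\le\frac{2q}{\sqrt{pn}}+\frac{2qD}{\sqrt n}\sum_{k,m\le\ell}\rho^{k-1}\sqrt{\frac{p\,\phi(k)V(m)}{\phi(m)}\Big(V_+(k+\ell)+\frac1p\Big)}.$$
This is at most $Cq\,\Sigma_1(\sqrt{H/n}+\Sigma_2)$. Adding the three parts completes the proof. ∎

## C Lower Bound Analysis

**Proof of Proposition 3.** Call the given cells *sources*, and call $x$ *covered* if $K_\ell(x)$ contains a source. Set
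$$M=\lfloor8\sqrt m\rfloor,\qquad\varepsilon=\min\Big\{\rho^{\ell-1},\frac1{80\sqrt m}\Big\}.$$

**Part I: Routing.** Let $k(x)\le\ell$ be the smallest lag of a source in the cone of a covered cell $x=(i,t)$. If $k(x)=1$, attach $x$ to a source of lag one in its cone.

If $k(x)\ge2$, move at most one edge toward a source attaining this lag. This gives a cell $x'=(i',t-1)$ with $i'\in\mathcal N(i)$ and $k(x')\le k(x)-1$. Equality holds because $K_k(x')\subseteq K_{k+1}(x)$ for every $k$. Make $x'$ the *parent* of $x$, and attach $x$ to the same source as $x'$.

The covered cells are now partitioned into sets $\mathcal T_y$ indexed by the sources. No cell of $\mathcal T_y$ occurs in a round before that of $y$.

**Part II: Dynamics.** Fix $\theta\in\{0,1\}$. The three states are *inactive*, *active and silent*, and *active and visible*. Transitions use independent coins, as follows.

- Uncovered cells are inactive.
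- A cell $x\in\mathcal T_y$ with $k(x)=1$ is active exactly when $W_y=\theta$.
- Any other covered cell is active with probability $\rho$ if its parent is active, and is otherwise inactive.
- An active cell $x$ is visible with probability $\varepsilon/\rho^{k(x)-1}$.

Assumptions 1 and 3 hold, with coefficient $\rho$ on the parent. If $W_y\ne\theta$, no cell of $\mathcal T_y$ is visible. If $W_y=\theta$, the set of visible cells has a law $\nu_y$ that does not depend on $\theta$. This set contains each cell of $\mathcal T_y$ with probability $\varepsilon$.

For a fixed set $\mathcal O$ of cells, define $Y_x=1$ if $x$ is visible or $x\in\mathcal O$, and $Y_x=0$ otherwise. Each pair $(\theta,\mathcal O)$ specifies a valid model with $\sigma=0$, whose GATE is
$$\Delta=(2\theta-1)\frac\varepsilon n\,\#\{x\text{ covered}:x\notin\mathcal O\}.$$

**Part III: A prior with decoy cascades.** Draw $\theta$ uniformly. Independently for each source, draw $M_y$ from
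$$\psi(j)=\frac2{M+1}\sin^2\frac{\pi j}{M+1},\qquad j=1,\dots,M.$$
Let $\mathcal O$ be the union, over all sources $y$, of $M_y$ independent samples from $\nu_y$.

A covered cell lies in $\mathcal O$ with probability at most $M\varepsilon\le0.1$. By Markov's inequality, with probability at least $0.8$, at least half the covered cells lie outside $\mathcal O$. On this event,
$$(2\theta-1)\Delta\ge0.15\,\varepsilon.\tag{9}$$

**Part IV: Information about $\theta$.** Under the prior, the cells of $\mathcal T_y$ with outcome one form a union of
$$M'_y=M_y+\mathbf 1\{W_y=\theta\}$$
independent samples from $\nu_y$. The count $M_y$ and these samples are independent of everything observed before $W_y$ is chosen.

Any adaptive experiment can therefore be simulated by revealing $M'_y$ just after $W_y$ is chosen. The simulator takes the union of the first $M'_y$ entries in its own list of samples from $\nu_y$, and releases the outcomes round by round. It does not use $\theta$.

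Condition on the randomness of the experimenter and the simulator, and list the sources chronologically. The earlier counts determine $W_y$. The conditional laws of $M'_y$ under the two values of $\theta$ are then $\psi$ and its shift by one, in some order. In either order their Hellinger affinity is
$$\sum_j\sqrt{\psi(j)\psi(j+1)}=\cos\frac\pi{M+1}.$$
Summing out the counts from last to first shows that the two joint laws have affinity at least $\cos^m(\pi/(M+1))$. Their total variation distance is thus at most
$$\sqrt{1-\cos^{2m}\frac\pi{M+1}}\le\frac{\pi\sqrt m}{M+1}\le\frac\pi8<0.4.$$

Consequently, the test $\mathbf 1\{\widehat\Delta>0\}$ misidentifies $\theta$ with probability at least $0.3$. With probability at least $0.1$, this happens while (9) holds. The Bayes risk, and hence $R^*$, is at least $0.1(0.15\varepsilon)^2$. ∎

## D Analysis of Isolated Cones

**Proof of Proposition 4.** Call $(i,t)$ and $(i',t')$ *close* if $|t-t'|<\ell$ and $\mathrm{dist}(i,i')\le2\ell$. Let $n_x\le\min\{n,2\ell V_+(2\ell)\}$ be the number of cells close to $x$, including $x$ itself.

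Draw seeds and arms as before. Select $x$ if its seed is the smallest among the cells close to it. Selected cells have disjoint cones. Assign $A_x$ throughout the cone of each selected $x$, and assign $0$ elsewhere. Use the estimator of Definition 3 with the weights replaced by $\omega_x=n_x\mathbf 1\{x\text{ is selected}\}$.

We have $\mathbb E\omega_x=1$ and $\mathbb E\omega_x^2=n_x$. Distinct close cells are never both selected. If $x,x'$ are not close, let $u$ be the number of cells close to at least one of them. Both are selected with probability $(1/n_x+1/n_{x'})/u$, since one of them must hold the smallest of these $u$ seeds. Hence $\mathbb E\omega_x\omega_{x'}\le2$ for all $x\ne x'$.

Let $\bar\mu_x$ be the conditional mean of $\mu_x$ given the seeds, the arms and the states up to round $(t-\ell)_+$. Write
$$Y_x=f_x(A_x\mathbf 1)+\big(\bar\mu_x-f_x(A_x\mathbf 1)\big)+(\mu_x-\bar\mu_x)+\epsilon_x.$$

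The first term gives an unbiased estimate of $\Delta$. Its summands $2(2A_x-1)\omega_xf_x(A_x\mathbf 1)$ have variance at most $4n_x$ and covariances at most one in absolute value. Two summands are independent unless some cell is close to both, which leaves at most $4\ell V_+(4\ell)$ partners for each $x$. The variance is therefore $O(\ell V_+(4\ell)/n)$.

For selected $x$, the second term is at most $\rho^\ell$ in absolute value by Lemma 1(b). Its contribution has second moment at most $4\rho^{2\ell}(2+\max_xn_x/n)\le12\rho^{2\ell}$.

Given the seeds and arms, the third terms of distinct selected cells $x=(i,t)$ and $x'=(i',t')$ are orthogonal. To see this, assume $t'\le t$ and condition on the states up to round $(t-\ell)_+$. If $t'\le t-\ell$, the term of $x'$ is determined. Otherwise $\mathrm{dist}(i,i')>2\ell$, so the two terms depend on disjoint sets of transitions and are conditionally independent. In both cases the term of $x$ has conditional mean zero.

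The third and fourth terms therefore contribute $O\big((1+\sigma^2)\max_xn_x/n\big)$ to the MSE. Combining these bounds proves the proposition. ∎
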